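# Joining Before Merging: The Memory Cost of Multi-Stream Flow Spread Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spread sketches from several data streams are normally merged before any flow is queried. The position-aware join of kJoin does not commute with this merge, and it keeps less noise when applied first. We ask how much memory a device needs if the server may combine the $d$ sketches in any way. Suppose each stream has at most $N$ distinct items and their union has at most $RN$. A queried flow of spread $c$ must be estimated within $O(\sqrt{\Delta c})$ with probability 0.9, which is the accuracy of sampling at rate $1/\Delta$. With $m=N/\Delta$, the best earlier bound we know for $d\ge2$ is $O(m\log (Rm))$ bits per device. Assuming ideal hashing and $d\le 2^{\sqrt m}$, we give two one-pass sketches. The first uses $O(m\log 2d)$ bits. The second uses $O(m\log 2R+m\log\log m)$ bits, with no dependence on $d$. We also prove that every method needs $\Omega(m\log 2R)$ bits when there are at least $Rm$ possible flow IDs. Under these assumptions, the optimal memory for streams of unrestricted overlap is $\Theta(m\log 2d)$.**

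## I. Introduction

A destination under attack may be reached through several routers, and a keyword may be searched at several datacenters. Each location sees a stream of items $\langle f,e\rangle$, where $f$ is a flow ID and $e$ is an element. The *spread* of $f$ is its number of distinct elements over all locations. Local spreads cannot be added, because one item may occur in many streams.

The kJoin sketches [1] handle this with two operations. A *merge* takes the bitwise OR of the arrays sent by the devices. A *join* then takes the bitwise AND of the $k$ bitmaps that belong to the queried flow. The join succeeds because noise occupies different positions in different rows. A merge weakens this effect, since noise from one stream in the first row can meet noise from another stream in the second. Joining each stream separately, and merging afterwards, prevents such meetings.

The order of operations therefore matters, which raises a general question. *If the server need not merge first, how little memory suffices at each device?*

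**Challenge:** We want one sketch to serve small and large flows alike, with the accuracy of a sample of about $m$ items per stream. For one stream, a duplicate filter followed by per-flow counters does this [9], but counters cannot reveal duplicates between streams. For several streams, one can store a hashed name for every sampled item [7], [8], at about $\log m$ bits per name. Shorter fingerprints are hard to use. Their proper length depends on the flow's spread, which changes over time and differs from device to device.

**Contributions:** Table I summarizes the results. There are $d$ streams, and $R\le d$ bounds the size of their union relative to the capacity of one stream.

First, we design *prefix join* (pJoin), which joins fingerprints of unequal lengths. For any constant number of streams it uses $O(1)$ bits per sampled item, in place of $\Theta(\log m)$.

Second, we design *reconciling join* (rJoin), in which the server decodes most sketches with the help of the others. If the union is within a constant factor of one stream's capacity, rJoin uses $O(\log\log m)$ bits per sampled item for as many as $2^{\sqrt m}$ streams.

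Third, we prove a lower bound for all one-round methods. It matches pJoin when $R\ge d^{\Omega(1)}$ and rJoin when $R\ge(\log m)^{\Omega(1)}$.

| Method | Bits per device |
|---|---|
| Merging into one array of the same size | $\Omega(Rm)$ (Corollary 1) |
| FreeBS [9], one stream only | $O(m)$, plus a counter per flow |
| Coordinated sampling [7], [8] | $O(m\log (Rm))$ |
| pJoin | $O(m\log 2d)$ (Theorem 1) |
| rJoin | $O(m\log 2R+m\log\log m)$ (Theorem 2) |
| Any method | $\Omega(m\log 2R)$ (Theorem 3) |

TABLE I: Memory for the accuracy requirement (1). Upper bounds assume ideal hashing and $d\le2^{\sqrt m}$. Lower bounds assume at least $Rm$ flow IDs and $N$ elements.

The results are asymptotic. We have not optimized constants or throughput, and we report no experiments.

## II. Background

### A. Multi-Stream Model

Let $S_t$ be the set of distinct items in stream $t$, $1\le t\le d$, and let $c_f$ be the spread of $f$ in $\bigcup_tS_t$. Integers $N$, $\Delta\ge1$ and $1\le R\le d$ are known in advance, with

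$$|S_t|\le N,\qquad \Big|\bigcup_t S_t\Big|\le RN .$$

Taking $R=d$ places no restriction on overlap. We assume that $m=N/\Delta$ is an integer larger than a suitable absolute constant. Logarithms are base 2.

Each device reads its stream once, using $M$ bits of memory, and then sends its state to the server. Devices do not communicate with each other and do not know the query. Everyone has access to independent, fully random hash functions, whose storage is not counted. A structure that would outgrow its allotted space is abandoned, so memory bounds always hold and overflow can only cause an estimation failure.

A method is *$\Delta$-accurate* if, for every fixed input and every flow $f$,

$$\text{Prob}\big(|\hat c_f-c_f|\le 10\sqrt{\Delta c_f}\big)\ge 0.9. \tag{1}$$

### B. Merging and Joining in kJoin

Let $b_{t,i}$ be one bit position of flow $f$ in row $i$ of stream $t$. The multi-stream procedure of [1] computes the right side of

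$$\bigvee_t\bigwedge_i b_{t,i}\ \le\ \bigwedge_i\bigvee_t b_{t,i}.$$

Both sides are one if an element of $f$ occupies that position, so the left side is never noisier. As an illustration, suppose noise sets each bit independently with probability $\rho$. The probability of a false one is $1-(1-\rho^k)^d$ on the left and $(1-(1-\rho)^d)^k$ on the right. For $k=2$, $d=10$ and $\rho=0.1$, these are about $0.10$ and $0.42$.

### C. Sampling and Naming

Both new sketches begin with coordinated sampling [7]. Let $n$ be the power of two with $4m\le n<8m$. A shared hash keeps each item with probability $1/\Delta$. A kept item $\langle f,e\rangle$ is replaced by a *name* of $O(\log (Rn))$ bits, with two parts:

- a hash of $f$ to one of $256Rn$ buckets;
- a hash of $\langle f,e\rangle$ to one of $256(Rn)^2$ tags.

Call $d$ streams of names a *reduced input* if each has at most $n$ distinct names and their union has at most $Rn$.

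*Lemma 1:* Let $d\le2^{\sqrt m}$. Suppose that for every reduced input and every bucket, holding $a$ distinct names, a sketch gives an estimate $\hat a$ with

$$\text{Prob}(\mathcal E)\ge0.97,\qquad \text{E}\big[(\hat a-a)^2\,1_{\mathcal E}\big]\le 2a \tag{2}$$

for some event $\mathcal E$. Then reporting $\hat c_f=\Delta\hat a$ for the bucket of $f$ is $\Delta$-accurate.

*Proof:* By the Chernoff bound, the size limits fail with probability at most $(d+1)e^{-m}$. Given those limits, two kept items share a tag with probability at most $1/512$. A kept item of another flow lies in the bucket of $f$ with probability at most $1/256$. These failures total at most $0.01$.

Otherwise $a$ is the number of kept items of $f$. That number has mean $c_f/\Delta$ and variance at most $c_f/\Delta$. The expectation of $(\hat c_f-c_f)^2$ over the good events is therefore at most

$$2\Delta^2\cdot 2c_f/\Delta+2\Delta c_f=6\Delta c_f .$$

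By Markov's inequality, the total failure probability is at most $0.01+0.03+0.06$. ∎

In Sections III and IV the input is reduced, "item" means name, and "flow" means bucket. Storing all names gives $\hat a=a$ with $O(n\log (Rn))$ bits, which is the baseline in Table I.

### D. Other Related Work

Virtual sketches [2], [3], Count-HLL [4], rSkt2 [5] and SpreadSketch [6] share memory among flows. Like kJoin, they assign each flow plug-ins of a size fixed in advance. Wang et al. [9] point out that no single size suits both small and large flows. Their FreeBS, and later non-duplicate sampling [10], avoid the choice for a single stream. The communication cost of one distributed distinct count is studied in [18], [19], without many flows sharing the memory.

Several of our tools are borrowed.

- Storing hash prefixes that lengthen as a set grows comes from filters for sets of unknown size [11], [12].
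- The estimator in Lemma 2 is the martingale estimator of Cohen [13] and Ting [14]. We apply it in order of prefix length, since the server has no arrival order.
- Pairing a filter with a set-difference sketch follows Graphene [15]. Multi-party reconciliation [17] requires the sets to be close to one another, which we do not assume.
- Accepting each distinct item once, with an exact probability, follows [10].
- The lower bound combines the idea of the filter bound in [20] with a standard information argument [21].

To our knowledge, the rule for prefix lengths in Section III-C, the server procedure in Section IV-B, and the resulting bounds are new.

## III. pJoin Sketches

### A. Motivation

Hash each item $x$ to an infinite random bit string $h(x)$, viewed as a point of $[0,1)$. A prefix $\sigma$ of $h(x)$ represents an interval of length $2^{-|\sigma|}$. If a flow has $a$ items, prefixes of length $\log a+s$ fit in a trie of $O(as)$ bits and cover at most a $2^{-s}$ fraction of $[0,1)$. Devices will use different lengths, but two intervals are always nested or disjoint. Positions therefore remain comparable across devices.

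The difficulty is growth. A stored prefix cannot be lengthened, so every doubling of a flow covers another $2^{-s}$ fraction. Compensating in the usual way costs $\log\log n$ extra bits per item, and for a single growing filter this cost is unavoidable [11]. Our flows share a budget, however. We lend extra bits to flows that have doubled recently and take the bits back as those flows age.

### B. Joining Prefixes of Different Lengths

The *join* of a collection of strings is obtained by deleting repeats and deleting every string that properly extends another. List the remaining strings as $\sigma_1,\sigma_2,\dots$ in order of length, and define

$$\hat a=\sum_i\frac{1}{1-\sum_{j<i}2^{-|\sigma_j|}}. \tag{3}$$

*Lemma 2:* Consider $a$ items with lengths $r(x)$ that are fixed independently of $h$ and satisfy $\sum_x2^{-r(x)}\le1/2$. Take the prefix of $h(x)$ of length $r(x)$ for each item, join these prefixes, and apply (3). Then $\text{E}\,\hat a=a$ and $\text{Var}\,\hat a\le a$.

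*Proof:* Order the items $x_1,\dots,x_a$ by nondecreasing length. Let $\beta_i\le1/2$ be the measure covered by the intervals of $x_1,\dots,x_{i-1}$. Let $J_i$ indicate that $h(x_i)$ lies outside those intervals.

If $J_i=0$, the prefix of $x_i$ repeats or extends an earlier one. If $J_i=1$, its interval is disjoint from the earlier ones, and no later prefix is shorter. The join thus consists of the prefixes with $J_i=1$, and $\hat a=\sum_iJ_i/(1-\beta_i)$.

Given the earlier hashes, the $i$th term has mean $1$ and variance $\beta_i/(1-\beta_i)\le1$. The centered terms are martingale differences, so their variances add. ∎

### C. Choosing the Lengths

The sketch pJoin($q$) is tuned for joining up to $q$ streams. Put $s=\lceil\log q\rceil+12$. A device maintains the following.

• *Counters.* There is a bitmap of $2n$ bits, addressed by a hash $g$ independent of $h$. An arriving item is *counted* if its flow is new or its bit is zero. Its bit is then set. Let $\kappa_f$ be the number of counted items of $f$, and call $j_f=\lfloor\log\kappa_f\rfloor$ the *level* of $f$. No item is counted twice.

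• *Clock.* A flow is *promoted* when its counter reaches a power of two, including $1$. A promotion to level $j$ advances a clock $\tau$, initially zero, by $2^j$. A flow contributes less than $2\kappa_f$ in total, so $\tau<2n$. We write $\tau$ with $\log 2n$ bits.

• *Freshness.* Let $\theta_f$ be the clock value just before the latest promotion of $f$. Define $u_f=\text{lcp}(\theta_f,\tau)$, the length of the longest common prefix of the two numbers. The device stores $u_f$ but not $\theta_f$. When the clock moves from $\tau$ to $\tau'$, it computes $v=\text{lcp}(\tau,\tau')$. The promoted flow gets freshness $v$, and every other flow gets $\min\{u_f,v\}$. This is correct because $\text{lcp}(\theta,\tau')=\min\{\text{lcp}(\theta,\tau),\text{lcp}(\tau,\tau')\}$ for $\theta\le\tau\le\tau'$.

The current *resolution* of flow $f$ is

$$r_f=j_f+2u_f+s. \tag{4}$$

• *Recording.* When item $x$ of flow $f$ arrives, first update the quantities above. Then add the first $r_f$ bits of $h(x)$ to the strings of $f$, whether or not $x$ was counted. Finally, for each flow, truncate all strings that exceed its current resolution and keep only their join.

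• *Query.* The server joins the strings of the queried flow from all devices and applies (3).

Let $r_t(x)$ be the smallest resolution that the flow of $x$ has at device $t$, from the first arrival of $x$ onward. Truncation preserves the prefix relation, so device $t$ ends with the join of the prefixes of lengths $r_t(x)$. The server obtains the join for $r(x)=\min_t r_t(x)$, where $t$ ranges over the streams containing $x$. These lengths depend on $g$ but not on $h$.

### D. Memory and Error Bound

*Theorem 1:* For $d\le2^{\sqrt m}$, there is a $\Delta$-accurate method using $O(m\log2d)$ bits per device.

The following lemma contains the main argument.

*Lemma 3:* Let $q\le n$. An allotment of $O(n\log2q+n\log2R)$ bits to pJoin($q$) has the following property. Fix a reduced input, a flow $f$, and a set $T$ of at most $q$ streams. There is an event determined by $g$, of probability at least $0.98$, on which no device in $T$ overflows and

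$$\sum_{t\in T}\ \sum_{x\in S_t\text{ in flow }f}2^{-r_t(x)}\le\frac12. \tag{5}$$

*Proof:* Consider one device, and let $a_f$ be the number of distinct items of $f$ it has seen so far. Then $\kappa_f\le a_f$. Let $\lambda_f$ be the maximum of $(a_f-4\kappa_f)^+$ over the whole stream. At all times,

$$a_f\le 8\cdot2^{j_f}+\lambda_f. \tag{6}$$

*Step 1: the counters lag little.* At most half of the bitmap is set. Hence each first arrival is counted with conditional probability at least $1/2$. We may couple the first arrivals with independent fair bits $\xi$ so that $\xi=1$ implies being counted.

Then $\lambda_f$ is at most the maximum of a random walk from zero with steps $1-4\xi$, and the walks of different flows are independent. Since $\text{E}(3/2)^{1-4\xi}<1$, the maximal inequality for supermartingales shows that such a walk reaches $i$ with probability at most $(2/3)^i$. Thus $\text{E}\lambda_f\le2$, and the maxima have bounded fourth moments. There are at most $n$ flows, so Chebyshev's inequality gives an absolute constant $C$ with

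$$\text{Prob}\Big(\sum_f\lambda_f^2>Cn\Big)\le\frac1{100n}. \tag{7}$$

*Step 2: the intervals cover little.* Let $\theta^0<\dots<\theta^J$ be the clock values just before the promotions of $f$, and let $\theta^{J+1}>\theta^J$ be the final clock value. Put $v_j=\text{lcp}(\theta^j,\theta^{j+1})$. While $f$ is at level $j$, we have $\theta^j<\tau\le\theta^{j+1}$, so $u_f\ge v_j$.

If the longest common prefix of $\theta^j$ and $\theta^{j+1}$ is the string $w$, then $\theta^j$ begins with $w0$ and $\theta^{j+1}$ begins with $w1$. An increasing sequence makes this crossing at most once for each $w$. At most $2^v$ indices $j$ therefore have $v_j=v$, and

$$\sum_j4^{-v_j}\le\sum_{v\ge0}2^v4^{-v}=2.$$

Assign each item to a level at which its minimum resolution occurs. By (6), at most $(8+\lambda_f)2^j$ items are assigned to level $j$. Each has length at least $j+2v_j+s$. Consequently,

$$\sum_x2^{-r_t(x)}\le(8+\lambda_f)\,2^{-s}\sum_j4^{-v_j}\le 2(8+\lambda_f)2^{-s}.$$

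The left side of (5) thus has expectation at most $20q2^{-s}\le20/4096$. By Markov's inequality, (5) fails with probability less than $0.01$.

*Step 3: the borrowed bits are few.* The trie of $f$ has depth at most $r_f$ and at most $\min\{2^i,a_f\}$ nodes at depth $i$. Since $j_f\le\lfloor\log a_f\rfloor$, it has at most $a_f(2+s+2u_f)$ nodes. Two bits per node describe it. Unary codes for $\kappa_f$ and $u_f$ fit within the same order.

The list of at most $n$ occupied buckets takes $O(n\log2R)$ bits when encoded by its gaps. The total is therefore

$$O\Big(ns+n\log2R+\sum_fa_fu_f\Big).$$

The latest promotion of $f$ occupies the clock interval $[\theta_f,\theta_f+2^{j_f})$, and these intervals are disjoint. If $u_f\ge u$, this interval lies among the $2n/2^u$ values that share their first $u$ bits with $\tau$. Hence

$$\sum_{f:\,u_f\ge u}2^{j_f}\le 2n/2^u .$$

Summing over $u\ge1$ with weights $1$ and $2u-1$ gives $\sum_f2^{j_f}u_f\le2n$ and $\sum_fu_f^2\le6n$. By (6),

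$$\sum_fa_fu_f\le16n+\frac12\sum_f(\lambda_f^2+u_f^2).$$

This is $O(n)$ at all times whenever $\sum_f\lambda_f^2\le Cn$. An update can rewrite the encoding into a second buffer, which changes only the constant. By (7), all devices in $T$ satisfy the condition except with probability $q/(100n)\le0.01$. ∎

*Proof of Theorem 1:* If $d>n$, store all names, which takes $O(n\log (Rn))=O(m\log d)$ bits. Otherwise use pJoin($d$), and apply Lemma 3 to the set of all streams. Condition on any $g$ in the resulting event. By (5), the lengths $r(x)$ satisfy the hypothesis of Lemma 2, so (2) holds. Lemma 1 and $R\le d$ complete the proof. ∎

## IV. rJoin Sketches

### A. Motivation

The factor $\log d$ pays for the intervals that each additional device covers. When the union is small, most streams contain little that the server has not already seen. We use a dichotomy. Either a small private sample of a stream reveals many new names, or nearly all of the stream consists of known names. The first case can occur only a limited number of times. In the second case, a short checksum lets the server decode the stream, apart from a small random fraction of its items.

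We use the following result on BCH codes [16].

*Fact 1:* For a set $A$ of nonzero elements of $GF(2^b)$, define its *syndrome* as the $\delta$ sums $\sum_{x\in A}x^{2i-1}$, $1\le i\le\delta$. Given the syndrome and a set $B$ whose symmetric difference with $A$ has size at most $\delta$, one can recover $A$ in time polynomial in $b$, $\delta$ and $|B|$.

### B. Design

Let $L=\log n$ and $p=1-1/L$. Assume for now that $R\le\sqrt n$. Names then have $O(L)$ bits, and we encode them as nonzero field elements.

• *Recording.* Device $t$ keeps four structures, with mutually independent hash functions.

1. A pJoin($RL^2$) sketch, using the shared hashes $g$ and $h$.
2. A *private sample* $Q_t$. A hash specific to device $t$ includes each name with probability $1/L$. Space is allotted for $2n/L$ names.
3. A *filter* $F_t=\{\phi_t(x):x\text{ has arrived}\}$, where the device-specific hash $\phi_t$ has $RLn$ values.
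4. The syndrome, with $\delta=\lceil6n/L\rceil$, of the set $A_t$ of *accepted* names.

An arriving name $x$ is rejected if $\phi_t(x)$ is already in $F_t$. Otherwise it is accepted with probability

$$\frac{p}{1-|F_t|/(RLn)}\le1,$$

and $\phi_t(x)$ is then added to $F_t$ in either case. An accepted name is added to the syndrome. No name is accepted twice.

Each first arrival is accepted with conditional probability exactly $p$. The indicators $1[x\in A_t]$, for $x\in S_t$, are therefore independent Bernoulli($p$) variables, both within and across devices.

• *Reconciliation.* The server starts with an empty set $K$ of known names and an empty set $T$ of streams. It processes $t=1,\dots,d$ as follows.

- If $|Q_t\setminus K|\ge n/L^2$, it adds $t$ to $T$ and adds $Q_t$ to $K$.
- Otherwise it forms $B_t=\{x\in K:\phi_t(x)\in F_t\}$ and decodes $A_t$ from $B_t$ and the syndrome.

• *Query.* The server joins the queried flow's strings from the devices in $T$ only. Let $\hat a_T$ be the resulting estimate (3). Let $\Gamma\subseteq[0,1)$ be the region those strings cover, and let $\gamma$ be its measure. The output is

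$$\hat a=\hat a_T+\frac1{1-\gamma}\sum_{x:\,h(x)\notin \Gamma}\omega(x),\qquad \omega(x)=1-\prod_{t\notin T}\Big(1-\frac{1[x\in A_t]}p\Big). \tag{8}$$

The sum ranges over names of the queried flow. Names that were never decoded have weight zero.

### C. Memory and Error Bound

*Theorem 2:* For $d\le2^{\sqrt m}$, there is a $\Delta$-accurate method using $O(m\log2R+m\log\log m)$ bits per device.

*Proof:* If $R>\sqrt n$, storing all names takes $O(m\log R)$ bits. Otherwise use rJoin. For large $m$ we have $RL^2\le n$, so Lemma 3 applies to its first structure.

*Memory.* The pJoin sketch and the gap-encoded filter take $O(n\log (RL))$ bits. The private sample and the syndrome each hold $O(n/L)$ values of $O(L)$ bits.

*Decoding.* Each stream placed in $T$ adds at least $n/L^2$ names to $K$, and $|K|\le Rn$. Hence $|T|\le RL^2$. Both $T$ and the successive values of $K$ depend only on the private samples.

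Consider step $t$. The current $K$ is independent of the hashes specific to device $t$. By Chernoff bounds, each of the following events has probability at most $\exp(-n/(4L^2))$.

- $|Q_t|>2n/L$. The mean is at most $n/L$.
- $|S_t\setminus K|>2n/L$, yet $|Q_t\setminus K|<n/L^2$. Under the first condition, the mean of $|Q_t\setminus K|$ exceeds $2n/L^2$.
- $|S_t\setminus A_t|>2n/L$. The mean is at most $n/L$.
- $|B_t\setminus S_t|>2n/L$. Given $F_t$, each of the at most $Rn$ names in $K\setminus S_t$ passes the filter independently, with probability at most $1/(RL)$.

Since $d\le2^{\sqrt m}$, with probability at least $0.99$ none of these events occurs at any step. The symmetric difference of $A_t$ and $B_t$ is contained in

$$(S_t\setminus K)\cup(S_t\setminus A_t)\cup(B_t\setminus S_t).$$

For $t\notin T$ this set has at most $6n/L$ names, so Fact 1 recovers $A_t$.

*Error.* We analyze (8) with the true sets $A_t$, without conditioning on successful decoding. The server outputs this value whenever decoding succeeds and the structures it needs have not overflowed.

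Condition on the private samples, which fixes $T$. Condition also on a value of $g$ in the event of Lemma 3. Let $Y$ be the items of the queried flow that occur in a stream of $T$, and let $Z$ be its remaining items. By Lemma 2, $\hat a_T$ has mean $|Y|$ and variance at most $|Y|$.

Now fix $h$ on $Y$. This fixes $\Gamma$, with $\gamma\le1/2$. Every item of $Y$ hashes into $\Gamma$, so only $Z$ contributes to the sum in (8).

An item $x\in Z$ occurs in some number $\mu\ge1$ of streams, all outside $T$. The product in $\omega(x)$ has mean zero and second moment $((1-p)/p)^\mu\le1/2$. Thus $\text{E}\,\omega(x)=1$ and $\text{E}\,\omega(x)^2\le3/2$. The variables

$$\omega(x)\,1[h(x)\notin \Gamma]/(1-\gamma),\qquad x\in Z,$$

are independent, with mean $1$ and second moment at most $3$. Their sum has conditional mean $|Z|$ and conditional variance at most $2|Z|$. It follows that

$$\text{E}(\hat a-a)^2\le|Y|+2|Z|\le2a.$$

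Let $\mathcal E$ be the intersection of the event of Lemma 3 with the decoding event. Restricting the expectation to $\mathcal E$ can only decrease it, and $\text{Prob}(\mathcal E)\ge0.97$. So (2) holds, and Lemma 1 completes the proof. ∎

## V. Lower Bound

The next theorem allows arbitrary computation at the devices and restricts only the size of their messages.

*Theorem 3:* Suppose there are at least $Rm$ possible flow IDs and $N$ possible elements. Every $\Delta$-accurate method with $M$-bit messages satisfies

$$M\ge\tfrac1{16}\lfloor m/144\rfloor\log2R .$$

This remains true if an additional error of $10\Delta$ is allowed in (1).

*Proof:* Let $\nu=\lfloor m/144\rfloor$, and let $U$ be a set of $Rm$ flow IDs. Give each of $R$ devices $\nu$ independent uniform IDs $f_{t,1},\dots,f_{t,\nu}$ from $U$. Pair each ID with the same $144\Delta$ elements, and leave the other streams empty. This input respects both size limits. Let $Y_t$ be the message of device $t$. Let $\zeta$ contain all random choices of the method, and give $\zeta$ to the server.

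Consider two distributions of the query $f$:

- Under $P_0$, it is uniform in $U$ and independent of everything else.
- Under $P_1$, it equals $f_{t^*,i^*}$ for a uniformly chosen hidden pair $(t^*,i^*)$.

Let $\mathcal A$ be the event $\hat c_f>10\Delta$. An accurate estimate of spread $144\Delta$ is at least $14\Delta$, and an accurate estimate of spread zero is at most $10\Delta$. Under $P_0$, the flow is present with probability at most $1/144$. Therefore

$$P_1(\mathcal A)\ge0.9,\qquad P_0(\mathcal A)\le0.11 .$$

Define

$$\Lambda_t(f)=\frac{|U|}{\nu}\sum_{i=1}^{\nu}\text{Prob}(f_{t,i}=f\mid Y_t,\zeta).$$

Given $t^*=t$, the server's view $(f,Y_1,\dots,Y_R,\zeta)$ has density $\Lambda_t(f)$ with respect to $P_0$. Its overall density under $P_1$ is $\Lambda=\frac1R\sum_t\Lambda_t(f)$. Write $\Lambda^*=\Lambda_{t^*}(f)$. By convexity of relative entropy and independence of the IDs,

$$\text{E}_1\log\Lambda^*\le\frac1{R\nu}\sum_{t,i}I(f_{t,i};Y_t\mid\zeta)\le\frac M\nu. \tag{9}$$

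We bound the left side from below in two ways. First, by convexity it is at least the relative entropy between the two views. Their total variation distance is at least $0.79$, so Pinsker's inequality gives

$$\text{E}_1\log\Lambda^*\ge1. \tag{10}$$

Second, $P_1(\mathcal A,\ \Lambda\le4)\le4P_0(\mathcal A)\le0.44$, and hence $P_1(\Lambda>4)\ge0.46$. For $t\ne t^*$, the query is uniform and independent of $(Y_t,\zeta)$, so $\Lambda_t(f)$ has mean $1$. These terms contribute more than $3$ to $\Lambda$ with probability at most $1/3$. Consequently,

$$P_1(\Lambda^*>R)\ge0.46-\tfrac13>\tfrac18 .$$

The negative part of $\log\Lambda^*$ has expectation at most $\max_{0<z\le1}z\log(1/z)<0.54$. Thus

$$\text{E}_1\log\Lambda^*\ge\tfrac18\log R-0.54. \tag{11}$$

Averaging (10) and (11), and applying (9), gives $M/\nu\ge\frac1{16}\log2R$. ∎

*Corollary 1:* Under the assumptions of Theorem 3, suppose the server first combines all messages into one $M$-bit array and answers every query from that array. Then $M\ge R\lfloor m/144\rfloor$.

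*Proof:* Regard the array as the message of a single device holding all $R\nu$ IDs. Inequalities (9) and (10) apply with $R\nu$ in place of $\nu$. ∎

## VI. Conclusion

We studied multi-stream spread estimation when the server is free to examine the sketches separately. Under ideal hashing, for up to $2^{\sqrt m}$ streams of unrestricted overlap and sufficiently many flow IDs, the optimal memory per device is $\Theta(m\log2d)$. Merging into an array of the same size requires $\Omega(dm)$ bits, and coordinated sampling uses $O(m\log (dm))$. When the union is at most $R$ times the capacity of one stream, reconciliation replaces $\log 2d$ by $\log 2R+\log\log m$.

One gap remains. For constant $R$ and many streams, the optimum lies between $\Omega(m)$ and $O(m\log\log m)$. We do not know which bound is closer to the truth.
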